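\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathpazo}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\title{Bargaining with Absentmindedness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bargainer who cannot tell how close the deadline is may refuse an ultimatum. \citet{wittbrodt} classifies the equilibria of a finite-horizon game with two possible offers, an absentminded respondent, and sufficiently patient players. I give a short proof of this classification. The proof uses two sign comparisons and one linear equation, needs no calculus, and gives an explicit patience threshold. It also shows that the original list needs one amendment. With at least three periods, a discount factor below one, and unrestricted off-path beliefs, there are additional equilibria. They differ from a listed equilibrium only in periods that are never reached, so the classification of outcomes is unchanged.
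\end{abstract}

\begin{quote}
\itshape In case of anything turning up (of which I am rather confident)\ldots

\hfill --- {\normalfont Charles Dickens, \textit{David Copperfield}}
\end{quote}

\section{Introduction}

A last offer is persuasive because the person who receives it knows that it is the last. \citet{wittbrodt} asks what happens when he does not know. A proposer repeatedly offers one of two actions, and the respondent cannot tell one period from another. The main theorem of that paper says that patient players have three kinds of equilibria. The proposer gets her way at once, or the respondent gets his way at once, or the proposer holds out until the deadline and then randomizes. Only the third kind has delay.

The original proof reaches the third equilibrium indirectly. It converts the respondent's indifference condition into the first-order condition of an ex-ante planning problem and solves that problem without discounting. It then uses a second-order condition and uniform continuity to carry the solution to nearby discount factors. The patience threshold that results is not explicit.

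This note shows that the planning problem can be skipped. It is enough to observe that waiting is bad for the respondent if the proposer will never concede, and good for him if she is sure to concede by the deadline. The second observation requires that he be patient and not too likely to give in first. Both hold period by period, so no calculation of beliefs is needed to apply them. Together they exclude every unwanted candidate for equilibrium. They also produce the mixing equilibrium. Once a denominator is cleared, the indifference condition is affine in the proposer's last-period probability, and the two observations give it opposite signs at $0$ and $1$.

The result, Theorem \ref{T:char}, is a necessary and sufficient characterization for every horizon $T\geq2$ and every discount factor above an explicit threshold. Its proof takes about a page. It differs from the original statement in one respect. Read as a list of complete strategy profiles with unrestricted off-path beliefs, the original omits a family of equilibria when $T\geq3$ and the discount factor is below one. In these equilibria the proposer concedes immediately, but has different plans for periods that her concession prevents. I identify this family exactly. The original list is correct in all other respects.

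For completeness, I also recover the equivalence with ex-ante planning when the discount factor is close to one and the proposer makes no offer that is sure to be rejected. The characterization does not rely on this equivalence.

\subsection*{Related Literature}

The model, the solution concept, and the three kinds of equilibria are due to \citet{wittbrodt}, whose proof is the only earlier one I know. I keep several of its elements: backward induction for the proposer, the observation that waiting is useless against a proposer who never concedes, and linearity in the last-period probability, which appears there in the ex-ante first-order condition. Supporting randomization by an off-path belief that creates indifference is a standard device, used in that paper for two absentminded players. What I add is the period-by-period bound in Lemma \ref{L:signs}(b), and its use to settle existence, uniqueness, and exhaustiveness together.

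The study of absentmindedness goes back to \citet{pr} and \citet{ahp}, and \citet{lms} extend the multiselves approach to games with several players. The first two papers show that an optimal plan is also optimal for each of the decision maker's selves. \citet{tewolde} formulate this link in terms of Karush--Kuhn--Tucker conditions. One direction of Theorem \ref{T:exante} is an instance of it. All proofs below are self-contained.

\section{Model}

In each period $t=1,\dots,T$, where $T\geq2$, the proposer (she) offers $a_P$ or $a_R$, and the respondent (he) accepts or rejects. Acceptance of $a_i$ in period $t$ ends the game and pays $\delta^{t-1}u_i^j$ to player $j\in\{P,R\}$, where $0<\delta\leq1$. Both players get $0$ if nothing is accepted. Preferences conflict: $u_P^P>u_R^P>0$ and $u_R^R>u_P^R>0$. Rescaling each player's payoffs, I set $u_P^P=u_R^R=1$ and write
\[
q=\frac{u_R^P}{u_P^P}\in(0,1),\qquad r=\frac{u_P^R}{u_R^R}\in(0,1).
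\]
Each player thus gets $1$ from his or her favorite action. Giving way pays $q$ to the proposer and $r$ to the respondent.

As in \citet{wittbrodt}, the offer $a_R$ is always accepted. The proposer knows the date and offers $a_P$ in period $t$ with probability $\sigma_t$. The respondent does not know the date, and accepts $a_P$ with the same probability $p$ each time it is offered. Continuation values under $(\sigma,p)$ satisfy $U_{T+1}^P=U_{T+1}^R=0$ and
\begin{align}
U_t^P&=\sigma_t\bigl(p+\delta(1-p)U_{t+1}^P\bigr)+(1-\sigma_t)q,\nonumber\\
U_t^R&=\sigma_t\bigl(pr+\delta(1-p)U_{t+1}^R\bigr)+(1-\sigma_t).\label{E:value}
\end{align}

Let $\alpha=(\alpha_1,\dots,\alpha_T)$ be the respondent's belief about the date when he is offered $a_P$.\footnote{His belief after $a_R$ enters no incentive condition, so I suppress it.} If $\sigma_1>0$, then $\alpha$ is \textit{consistent} when it is proportional to the probabilities with which $a_P$ is offered at each date:
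\[
\alpha_t\propto(1-p)^{t-1}\sigma_1\cdots\sigma_t.
\]
If $\sigma_1=0$, then $a_P$ is off the path of play and every belief is consistent. Define
\[
d_t=r-\delta U_{t+1}^R,\qquad D=\sum_{t=1}^T\alpha_t\,\delta^{t-1}d_t.
\]
Here $d_t$ is the gain from accepting $a_P$ in period $t$ rather than rejecting it, with later behavior held fixed. The expected discounted gain is $D$. Note that $d_T=r$.

\begin{defn}[MBE]
A triple $(\sigma,p,\alpha)$ is a \textit{Multiselves Bargaining Equilibrium} if
\begin{enumerate}
\item[(i)] for every $t$, $\sigma_t$ maximizes $s\bigl(p+\delta(1-p)U_{t+1}^P\bigr)+(1-s)q$ over $s\in[0,1]$;
\item[(ii)] $\alpha$ is consistent;
\item[(iii)] $p=1$ if $D>0$, and $p=0$ if $D<0$;
\item[(iv)] $p>0$ if $\sigma_t>0$ for some $t$.
\end{enumerate}
\end{defn}

This is Wittbrodt's definition. His condition (iii) asks the respondent to maximize an affine function of the current acceptance probability, and $D$ is the slope of that function.

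\section{Analysis}

Two cutoffs govern the proposer. At the deadline, she is indifferent between her offers when $p=q$. Before the deadline, she is indifferent between conceding now and trying $a_P$ once before conceding when $p+\delta(1-p)q=q$, that is, when $p$ equals
\[
\bar p=\frac{q(1-\delta)}{1-\delta q}\in[0,q).
\]
At $p=q$ she therefore holds out until the deadline and is free to randomize there. The respondent is willing to play $p=q$ if
\begin{equation}\label{E:char}
D=0\quad\text{at }\sigma=(1,\dots,1,\sigma_T),\ p=q,\text{ and the consistent belief }\alpha.
\end{equation}
This is Equation (2) of \citet{wittbrodt}. Finally, let
\begin{equation}\label{E:threshold}
\underline\delta(T)=\left(\frac{r}{r+(1-r)(1-q)^{T-1}}\right)^{1/(T-1)}.
\end{equation}
The denominator lies in $(r,1)$, so the fraction does too, and hence $r<\underline\delta(T)<1$.

\begin{thm}[Equilibrium Characterization]\label{T:char}
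Let $T\geq2$ and $\underline\delta(T)\leq\delta\leq1$. Equation \eqref{E:char} has exactly one solution $\sigma_T^*\in[0,1]$, and $0<\sigma_T^*<1$. A profile $(\sigma,p)$ occurs in an MBE if and only if it is one of the following.
\begin{enumerate}
\item[1.] (Proposer Preferred): $\sigma=(1,\dots,1)$ and $p=1$.
\item[2.] (Respondent Preferred): $\sigma=(0,\dots,0)$ and $p\leq\bar p$.
\item[2$'$.] (Off-Path Variants of 2): $\sigma_1=\sigma_T=0$ and $p=\bar p>0$, with $\sigma_2,\dots,\sigma_{T-1}$ arbitrary.
\item[3.] (Mixing): $\sigma=(1,\dots,1,\sigma_T^*)$ and $p=q$.
\end{enumerate}
\end{thm}

The proof is in the Appendix. It obtains $\sigma_T^*$ from a linear equation. For example, $T=2$ gives $\sigma_2^*=(\delta-r)/\bigl(\delta(1+r-2qr)\bigr)$.

Items 1, 2, and 3 are the three cases of Wittbrodt's Theorem 1. Item 2$'$ is the amendment, and no choice of threshold avoids it. If $T\geq3$ and $\underline\delta(T)\leq\delta<1$, then $\sigma=(0,1,0,\dots,0)$ and $p=\bar p$ occur in an MBE but are not on the original list.\footnote{The original proof concludes from $\sigma_T=0$ that every $\sigma_t=0$. It does so through an inequality which, in my notation, reads $q+\delta(1-q)q<q$, and which does not hold. Case III in the Appendix replaces this step.}

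The amendment has no effect on play, and the three-case list holds exactly as originally stated in each of the following settings.
\begin{itemize}
\item \textit{$T=2$ or $\delta=1$.} Item 2$'$ is then contained in item 2 or is empty.
\item \textit{Proposer strategies that differ only in periods they themselves preclude are identified.} Every strategy with $\sigma_1=0$ ends the game in period 1, so item 2$'$ merges with item 2.
\item \textit{Beliefs must be limits of consistent beliefs under completely mixed profiles converging to $(\sigma,p)$.} Along such a sequence $\alpha_T\leq\alpha_T/\alpha_1\leq\sigma_T$. In items 2 and 2$'$ the limit therefore has $\alpha_T=0$, and Lemma \ref{L:signs}(b) forces $p=0$. This removes item 2$'$, along with the profiles in item 2 that have $p>0$.
\end{itemize}

\subsection{Ex-Ante Equilibrium}

\citet{wittbrodt} also compares the absentminded respondent with one who chooses $p$ once, before bargaining starts. That comparison drives the original proof of the characterization. Here it is a consequence.

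\begin{thm}[Ex-Ante Equivalence]\label{T:exante}
Fix $T\geq2$, $q$, and $r$. For all $\delta\leq1$ sufficiently close to $1$, a profile $(\sigma,p)$ occurs in an MBE if and only if it satisfies (i) and (iv) and $p$ maximizes $U_1^R(\sigma,\cdot)$ on $[0,1]$.
\end{thm}

The corresponding statement in \citet{wittbrodt}, Theorem 2, mentions neither patience nor condition (iv), but neither can simply be dropped. If $\delta<r$, then $\sigma=(0,\dots,0)$ and $p=0$ satisfy (i), (iv), and ex-ante optimality, yet every $d_t$ is positive and (iii) fails. If $\delta=1$, then $\sigma=(1,\dots,1,0)$ and $p=0$ satisfy (i) and ex-ante optimality but violate (iv).

\section{Conclusion}

With patient players, the equilibria of this game are determined by the value of waiting in two extreme situations. A proposer who never concedes makes the respondent accept. A proposer who is willing to concede at the deadline, and does so for sure, makes him reject. Delay occurs at the one concession probability between these extremes that leaves him indifferent.

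\appendix
\section*{Appendix}

Throughout, $T\geq2$ and $\underline\delta(T)\leq\delta\leq1$.

\begin{lem}\label{L:signs}
Fix any profile $(\sigma,p)$.
\begin{enumerate}
\item[(a)] If $\sigma=(1,\dots,1)$, then $d_t\geq0$ for all $t$, strictly if $p<1$.
\item[(b)] If $\sigma_T=0$ and $p\leq q$, then $d_t<0$ for all $t<T$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) After a rejection, the respondent's undiscounted payoff is $r$ or $0$. If $p<1$, it is $0$ with positive probability.

(b) After a rejection in period $t<T$, a deal is certain within $T-1$ further periods. It pays the respondent $r$ if he accepts $a_P$, and $1$ otherwise. He faces at most $T-2$ further offers of $a_P$ and rejects each with probability at least $1-q$. Hence
\[
\delta U_{t+1}^R\;\geq\;\delta^{T-1}\bigl(r+(1-r)(1-q)^{T-2}\bigr)\;>\;r,
\]
where the last step uses Equation \eqref{E:threshold} and $(1-q)^{T-2}>(1-q)^{T-1}$.
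\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:char}]
Start with the proposer. Her optimal values satisfy $U_t^P=\max\{q,\;p+\delta(1-p)U_{t+1}^P\}$, and $p+\delta(1-p)q-q$ has the sign of $p-\bar p$. Condition (i) is therefore equivalent to
\begin{align}
&\sigma_T=1\text{ if }p>q, &&\sigma_T=0\text{ if }p<q,\label{E:last}\\
&\sigma_t=1\text{ for all }t<T\text{ if }p>\bar p, &&\sigma_t=0\text{ for all }t<T\text{ if }p<\bar p,\label{E:early}
\end{align}
with no restriction in the case of equality. To see \eqref{E:early} when $p>\bar p$, use $U_{t+1}^P\geq q$. When $p\leq\bar p$, backward induction from $U_T^P=q$ gives $U_t^P=q$ for every $t\leq T$. Now compare $p$ with $q$.

\medskip
\noindent\textbf{Case I ($p>q$):} Condition (iv) holds, and (i) says that $\sigma=(1,\dots,1)$. By Lemma \ref{L:signs}(a), $D\geq0$, strictly if $p<1$. So (iii) holds exactly when $p=1$. This is item 1.

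\medskip
\noindent\textbf{Case II ($p=q$):} Condition (iv) holds, and (i) says that $\sigma=(1,\dots,1,s)$ for some $s\in[0,1]$. Since $0<q<1$, conditions (ii) and (iii) amount to Equation \eqref{E:char}. With $x=\delta(1-q)$, the consistent belief makes $D$ a positive multiple of
\[
G(s)=\sum_{t=1}^{T-1}x^{t-1}d_t+s\,x^{T-1}r.
\]
Each $d_t$ is affine in $s$ by Equation \eqref{E:value}, so $G$ is affine. Lemma \ref{L:signs}(b) gives $G(0)<0$, and Lemma \ref{L:signs}(a) gives $G(1)>0$. Thus $G$ has exactly one zero,
\[
\sigma_T^*=\frac{-G(0)}{G(1)-G(0)}\in(0,1).
\]
This is item 3.

\medskip
\noindent\textbf{Case III ($p<q$):} In an MBE, $\sigma_T=0$ by \eqref{E:last}. If $\sigma_1>0$, consistency gives $\alpha_T=0$, so $D<0$ by Lemma \ref{L:signs}(b). Then (iii) gives $p=0$, contradicting (iv). Hence $\sigma_1=0$. By \eqref{E:last} and \eqref{E:early}, the profiles with $\sigma_1=0$ that satisfy (i) and (iv) are exactly those in items 2 and 2$'$.

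Conversely, take any of these profiles. Every belief is consistent because $\sigma_1=0$, and $d_1<0<r=d_T$ by Lemma \ref{L:signs}(b). Some belief supported on $\{1,T\}$ therefore gives $D=0$, so that (iii) holds.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:exante}]
Suppose that (i) and (iv) hold and $p$ is ex-ante optimal. If $\sigma_1=0$, the profile is in item 2 or 2$'$, as just noted. If $\sigma_1>0$, differentiate Equation \eqref{E:value} to get $\partial_pU_t^R=\sigma_td_t+\delta(1-p)\sigma_t\,\partial_pU_{t+1}^R$. Iterating,
\[
\partial_pU_1^R=\sum_{t=1}^T\delta^{t-1}(1-p)^{t-1}\sigma_1\cdots\sigma_t\,d_t .
\]
This is a positive multiple of $D$ under the consistent belief, so the first-order condition for $p$ is (iii).

For the converse, go through Theorem \ref{T:char}. In item 1 the respondent gets $r$, the most he can get against $\sigma$. In items 2 and 2$'$ his payoff does not depend on $p$. In item 3, rejecting with probability $y$ pays
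\[
F(y)=r\sum_{t=1}^{T-1}\delta^{t-1}(y^{t-1}-y^t)+\delta^{T-1}y^{T-1}\bigl(1-\sigma_T^*+\sigma_T^*r(1-y)\bigr)=r-\sum_{t=1}^Tc_ty^t,
\]
where $c_t=r\delta^{t-1}(1-\delta)\geq0$ for $t\leq T-2$ and $c_T=r\delta^{T-1}\sigma_T^*>0$. Let $z=1-q$ and $m=F(z)-r$. The derivative formula above and $D=0$ give $F'(z)=0$. Using this to eliminate $c_{T-1}$,
\[
(T-1)m=c_Tz^T-\sum_{t=1}^{T-2}(T-1-t)c_tz^t.
\]
The right side is positive at $\delta=1$. It is continuous in $\delta$, because the formula in Case II is. So $m>0$ for $\delta$ near $1$. The function
\[
\frac{F(z)-F(y)}{y^{T-1}}=my^{1-T}+\sum_{t=1}^Tc_ty^{t+1-T}
\]
is then convex on $y>0$, since every negative power has a nonnegative coefficient and the remaining terms are affine. It vanishes at $z$ together with its derivative, so it is nonnegative. Thus $F(z)\geq F(y)$ for $y>0$, and by continuity for $y=0$.
\end{proof}

\begin{thebibliography}{9}

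\bibitem[Aumann et~al.(1997)]{ahp}
Aumann, R.~J., S.~Hart, and M.~Perry (1997): ``The Absent-Minded Driver,'' \textit{Games and Economic Behavior}, 20, 102--116.

\bibitem[Lambert et~al.(2019)]{lms}
Lambert, N.~S., A.~Marple, and Y.~Shoham (2019): ``On Equilibria in Games with Imperfect Recall,'' \textit{Games and Economic Behavior}, 113, 164--185.

\bibitem[Piccione and Rubinstein(1997)]{pr}
Piccione, M. and A.~Rubinstein (1997): ``On the Interpretation of Decision Problems with Imperfect Recall,'' \textit{Games and Economic Behavior}, 20, 3--24.

\bibitem[Tewolde et~al.(2023)]{tewolde}
Tewolde, E., C.~Oesterheld, V.~Conitzer, and P.~W. Goldberg (2023): ``The Computational Complexity of Single-Player Imperfect-Recall Games,'' arXiv:2305.17805.

\bibitem[Wittbrodt(2025)]{wittbrodt}
Wittbrodt, C. (2025): ``Bargaining with Absentmindedness,'' arXiv:2509.05828, version of September 16, 2026.

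\end{thebibliography}

\end{document}
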